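# Testing Multiple Forecasters Who May Disagree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider tests of several forecasters who predict a binary process, choose their forecasts from a fixed finite grid of probability intervals, and randomize independently. Feinberg and Stewart showed that two false experts can pass their strict cross-calibration test together on at most a category one set of realizations. That test forces the two to agree in all but finitely many periods. We show that the conclusion holds for the ordinary cross-calibration test when the experts are allowed $0.72\log_2\log_2 T$ disagreements in the first $T$ periods. If we add one check, which a true expert passes almost surely, it holds for every allowance $g(T)$ such that $\log_2\log_2T-g(T)$ is unbounded above. This is the exact limit. For every Borel test that passes true experts with probability one, false experts have strategies with which, on every realization, they almost surely all pass and disagree at most $\log_2\log_2T+O(1)$ times.

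# 1 Introduction

A tester who knows nothing about a stochastic process hears, in each period, the forecasts of several people who claim to know it. If all of them are informed, their forecasts will fit the data and will also coincide. If none is informed, they may try to imitate both features. In this paper we ask how much agreement the tester must demand in order to defeat such an imitation.

Fitting the data is no obstacle for a lone forecaster. Dawid (1982) showed that a true expert is calibrated, and Oakes (1985) that every deterministic rule is miscalibrated on some realization. But Foster and Vohra (1998) found a randomized rule that is calibrated on all realizations. Their result was extended by Lehrer (2001), Sandroni (2003), Vovk and Shafer (2005), and Olszewski and Sandroni (2008). Shmaya (2008) proved that every Borel sequential test that passes a true expert can be manipulated. The tester can escape by asking for a whole theory in advance (Dekel and Feinberg (2006)), or by rejecting true experts on a small set of distributions (Stewart (2011), Feinberg and Lambert (2015)).

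She can also compare forecasters. Al-Najjar and Weinstein (2008) and Feinberg and Stewart (2007) showed that comparison is effective when one of the forecasters is a true expert. The main theorem of Feinberg and Stewart concerns the case in which none is. It states that two false experts pass the *strict cross-calibration test* together, with positive probability, on at most a category one set of realizations. The proof rests on the fact that two experts who pass this test eventually agree in every period. Independent randomization is then of no use to them.

We show that the tester can tolerate infinitely many disagreements, and we determine how many. Throughout, outcomes are binary, forecasts are intervals from a fixed finite grid, and logarithms are to base 2. Theorem 1 states that, outside a category one set of realizations, false experts who disagree at most $0.72\log\log T+O(1)$ times in the first $T$ periods are almost surely *all* miscalibrated. It also states that one simple additional check raises the admissible allowance to any $g(T)$ for which $\log\log T-g(T)$ is unbounded above. The case of two experts and $g\equiv0$ implies the two-expert theorem of Feinberg and Stewart.

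Theorem 2 shows that no Borel test does better. Given any such test that is free of Type I errors, false experts can pass it together on every realization, almost surely, while disagreeing at most $\log\log T+O(1)$ times. The two theorems meet up to an additive constant. For cross-calibration without the additional check they give the order of the threshold, but leave its leading coefficient between $0.72$ and $1$.

The double logarithm has a simple explanation. Disagreement is the experts' only source of common randomness, and a disagreement that occurs at an unpredictable date near $t$ is worth about $\log t$ bits. A stock of $b$ bits protects them against Nature until about period $2^b$. At that point they must disagree again, which earns them another $b$ bits. The stock therefore doubles with each disagreement.

The closest precedent for Theorem 2 is Olszewski and Sandroni (2009). They showed, for a class of tests that control Type I errors, that uninformed experts who randomize independently can both pass with high probability. Their experts are free to disagree; the main novelty of Theorem 2 is the bound on disagreement. That players can use past random actions to correlate future ones is a familiar idea in repeated games; see Lehrer (1991) and Gossner and Tomala (2007). We credit the other tools we borrow where they are used.

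We end with an observation about the strict test itself. Because it excludes the upper endpoints of the intervals, even a *single* false expert passes it with positive probability on at most a category one set, and correlation does not help. This strengthens the theorem of Feinberg and Stewart, as stated, for every number of experts. It is also our reason for working with closed intervals, for which the manipulation problem is a real one.

# 2 Cross-Calibration with Tolerance

Periods are $t=1,2,\ldots$. The space of *realizations* is $\Omega=\{0,1\}^{\mathbb N}$ with the product topology, and $\omega_t$ is the *outcome* in period $t$. A set is *category one* if it is a countable union of nowhere dense sets. Fix $n\ge2$ and let $I_l=[\frac{l-1}n,\frac ln]$ for $l=1,\ldots,n$.

There are $M\ge2$ experts. In period $t$ they simultaneously announce a profile $a_t\in A=\{1,\ldots,n\}^M$, where $a_t^i=l$ is the forecast that the probability of $\omega_t=1$ lies in $I_l$. The profile and the outcome are then made public. A *play* is an infinite sequence $(a_1,\omega_1,a_2,\omega_2,\ldots)$, and $h_t$ denotes its history through period $t$.

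A strategy $\mu^i$ assigns to each history a distribution over $\{1,\ldots,n\}$. Given the history, the experts randomize independently. For a fixed profile $\mu$, we write $\Pr_\omega$ for the law of the play when the realization is $\omega$. Let

$$q_t=\prod_{i=1}^M\mu^i(a_t^i\mid h_{t-1}),\qquad m_t=q_1\cdots q_t,\qquad m_0=1.$$

We call $m_t=m(h_t)$ the *mass* of $h_t$. It is the probability of $h_t$ on any realization consistent with it.

For $a\in A$, let $\nu_T^a$ be the number of periods up to $T$ in which $a$ is announced, and let $f_T^a$ be the average outcome in those periods. Expert $i$ is *cross-calibrated* if

$$\operatorname{dist}(f_T^a,I_{a^i})\to0\quad\text{for every } a \text{ with } \nu_T^a\to\infty .$$

He is *calibrated* if the same holds when periods are grouped by his own forecast alone. Cross-calibration implies calibration. He passes the *strict* test if he is cross-calibrated and, for each such $a$ with $a^i<n$, also $\limsup_T f_T^a<a^i/n$. Two experts who pass the strict test make different forecasts only finitely often.

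Period $t$ is a *disagreement* if the coordinates of $a_t$ are not all equal. Let $D_T$ be the number of disagreements up to $T$. Given $g:\mathbb N\to[0,\infty)$, the experts *agree within $g$* if

$$\sup_T\,\bigl(D_T-g(T)\bigr)<\infty .$$

Agreement within $0$ thus means finitely many disagreements. Iterated logarithms at $T=1$ are read as $0$.

We use one further check. Call the forecast $1$ *low* and every other forecast *high*. For $s\ge2$, put $R(s)=2n\lceil\log s\rceil$. Period $s$ is a *bad start* for an expert if he makes at least $R(s)$ high forecasts after period $s$ and the first $R(s)$ of them all meet the outcome $0$. He passes the *run check* if he has finitely many bad starts. He passes the *augmented test* if he is cross-calibrated and passes the run check.

In general, a *test* is a list $(W^1,\ldots,W^M)$ of Borel sets of plays, where $W^i$ is the set on which expert $i$ passes. The *$g$-tolerant version* of a test passes expert $i$ if he passes the original test and, in addition, either the experts agree within $g$ or some other expert fails the original test. All the experts pass the $g$-tolerant version exactly when they all pass the original test and agree within $g$.

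# 3 A True Expert

Suppose that the realization is drawn from a distribution $P$, and let $p_t=P(\omega_t=1\mid\omega_1,\ldots,\omega_{t-1})$. A *true expert* announces the interval containing $p_t$, taking the lower one if there are two. A test has *no Type I error* if, for every $P$, a true expert passes with probability one whatever strategies the others use.

**Proposition 1** *The cross-calibration test and the augmented test have no Type I error.*

**Proof.** The claim for cross-calibration is Proposition 1 of Feinberg and Stewart (2007). It follows from the martingale strong law, applied to $\omega_t-p_t$ along the periods in which a given profile is announced.

For the run check, fix $s\ge 2$. For $t\ge s$, let $k$ be the number of high forecasts the true expert makes in periods $s+1,\ldots,t$. Put $Y_t=(1-1/n)^{-k}$ if all of them met the outcome $0$, and $Y_t=0$ otherwise. A high forecast implies $p_t\ge1/n$, so $Y$ is a nonnegative supermartingale starting at $1$. If $s$ is a bad start, then $Y$ reaches $(1-1/n)^{-R(s)}\ge s^2$. This has probability at most $s^{-2}$, and the Borel–Cantelli lemma applies. ■

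Consequently, a panel of true experts almost surely passes the $g$-tolerant version of either test. In a mixed panel, apart from a null event, a true expert fails it only if everyone else passes the original test and the disagreements exceed the allowance. A larger $g$ can only reduce this risk, so the tester wants the largest $g$ that still prevents joint manipulation.

# 4 False Experts: The Threshold for Joint Manipulation

False experts have no information about the realization beyond the past outcomes. They may choose their strategies together, but they have no correlation device. We first show that they fail if they disagree too rarely, and then that they succeed as soon as the allowance reaches $\log\log T$.

## 4.1 Below the Threshold

Let $\rho_*=(3+\sqrt5)/2$. Since $1/\log\rho_*=0.7202\ldots$, part (i) below applies to $g(T)=0.72\log\log T$.

**Theorem 1** *Fix any strategy profile of $M\ge2$ false experts and any $g:\mathbb N\to[0,\infty)$.*

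*(i) Suppose that $\log_{\rho_*}\log T-g(T)$ is unbounded above. The set of realizations on which, with positive probability, the experts agree within $g$ and at least one of them is calibrated is a category one set in $\Omega$.*

*(ii) Suppose that $\log\log T-g(T)$ is unbounded above. The set of realizations on which, with positive probability, the experts agree within $g$ and at least one of them is calibrated and passes the run check is a category one set in $\Omega$.*

**Proof.** We use three lemmas. The first reduces the theorem to the construction of a dense set of realizations.

**Lemma 1** *Let $E$ be a closed set of plays. If $\Pr_\omega(E)=0$ for a dense set of $\omega$, then $\{\omega:\Pr_\omega(E)>0\}$ is a category one set.*

**Proof of Lemma 1.** Let $E^T$ be the set of plays that share their first $T$ periods with some member of $E$. These sets decrease to $E$, and $\Pr_\omega(E^T)$ depends only on $\omega_1,\ldots,\omega_T$. So $\omega\mapsto\Pr_\omega(E)$ is an infimum of continuous functions. Each set $\{\omega:\Pr_\omega(E)\ge1/k\}$ is therefore closed, and it has empty interior by assumption. ■

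The second lemma bounds the randomness that disagreements can generate. Let $w(t)=\log t+2\log\log t+4$, which is positive and nondecreasing.

**Lemma 2** *For every $\omega$, with $\Pr_\omega$-probability one there is a finite $c$ such that, for all $T$,*

$$\log\frac1{m_T}\le c+\sum_{\substack{t\le T\\ t\text{ a disagreement}}}w(t).$$

**Proof of Lemma 2.** Fix a history $h$. Let $u_l=\prod_i\mu^i(l\mid h)$ be the probability that all experts announce $l$, and let $\beta=1-\sum_lu_l$ be the probability of a disagreement. Since $M\ge2$,

$$\sum_lu_l^{1/2}\le\sum_l\sqrt{\mu^1(l\mid h)\,\mu^2(l\mid h)}\le1 .$$

The Cauchy–Schwarz inequality then gives

$$\sum_lu_l^{3/4}\le\Bigl(\sum_lu_l\Bigr)^{1/2}\Bigl(\sum_lu_l^{1/2}\Bigr)^{1/2}\le\sqrt{1-\beta}\le1-\frac\beta2 .$$

Put $Z_t=1/2$ if $t$ is a disagreement and $Z_t=q_t^{-1/4}$ otherwise. The last display says that $Z_t$ has conditional mean at most $1$. Hence $Z_1\cdots Z_T$ is a nonnegative supermartingale, and so is almost surely bounded. Taking logarithms, there is almost surely a finite $c_1$ with

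$$\sum_{\substack{t\le T\\ t\text{ not a disagreement}}}\log\frac1{q_t}\le c_1+4D_T\quad\text{for all }T. \tag{1}$$

There are $n^M$ profiles, so the event $q_t<1/(t\log^2t)$ has probability at most $n^M/(t\log^2t)$ for $t\ge2$. By Borel–Cantelli, almost surely $\log(1/q_t)\le w(t)-4$ for all but finitely many $t$. Also $q_t>0$ for all $t$ almost surely. Summing over the disagreements and adding (1) proves the lemma. ■

The third lemma applies the construction of Oakes (1985) to all histories of large mass at once.

**Lemma 3** *Fix an expert, outcomes $\omega_1,\ldots,\omega_s$, and positive integers $N,T$ with $s+N\le T/8$. There are outcomes $\omega_{s+1},\ldots,\omega_T$ such that every history of length $T$ with these outcomes and with mass at least $8N/T$ has one of the following properties.*

*(A) The expert makes at least $N$ high forecasts after period $s$, and the first $N$ of them all meet the outcome $0$.*

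*(B) In at least $3T/4$ periods his forecast is low and the outcome is $1$.*

**Proof of Lemma 3.** Let $\delta=8N/T$. For $s<t\le T$, let $G_t$ be the event that the expert's forecast in period $t$ is one of his first $N$ high forecasts after period $s$. Its probability depends only on $\omega_1,\ldots,\omega_{t-1}$. We may therefore define, recursively, $\omega_t=0$ if $\Pr(G_t)\ge\delta$ and $\omega_t=1$ otherwise.

At most $N$ of the events $G_t$ occur on any play, so $\sum_t\Pr(G_t)\le N$. Hence at most $N/\delta=T/8$ of the new outcomes are $0$.

Take a history of mass at least $\delta$. If $G_t$ occurs along it, then $\Pr(G_t)\ge\delta$, and so $\omega_t=0$. Thus (A) holds if the history contains at least $N$ high forecasts after period $s$. Otherwise, the number of periods with a low forecast and outcome $1$ is at least $T-s-N-T/8\ge3T/4$, and (B) holds. ■

We now prove both parts of the theorem together. Set

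$$\rho=\rho_*,\quad N(s)=2ns\quad\text{in case (i)};\qquad \rho=2,\quad N(s)=R(s)\quad\text{in case (ii)}.$$

It suffices to consider one fixed expert. For $r\ge2$, let $E_r$ be the set of plays with the following three properties.

(a) There is no $s\ge r$ such that the expert makes at least $N(s)$ high forecasts after period $s$ and the first $N(s)$ of them all meet the outcome $0$.

(b) There is no $T\ge r$ such that, in at least $3T/4$ of the first $T$ periods, his forecast is low and the outcome is $1$.

(c) $D_T\le g(T)+r$ for all $T$.

Each $E_r$ is closed, since a violation of any of these properties is witnessed in finite time.

Every play in the event described by the theorem, for this expert, lies in some $E_r$. Indeed, (c) for large $r$ is agreement within $g$. Property (b) for large $r$ follows from calibration, because $3/4>1/n$. In case (ii), property (a) for large $r$ is the run check. In case (i), a violation of (a) at $s$ produces a period after $s$ at which the average outcome over all of the expert's high forecasts so far is at most $s/(2ns)=1/(2n)$. For a calibrated expert who makes infinitely many high forecasts, this average has lower limit at least $1/n$. So there are only finitely many such $s$.

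By Lemma 1, it remains to show that every finite string of outcomes has an extension $\omega$ with $\Pr_\omega(E_r)=0$. Put

$$x_j=\lfloor\rho^j\rfloor-j^2,\qquad T_j=2^{x_j}.$$

Choose $j_0$ so large that $T_{j_0}$ exceeds the length of the given string and, for all $j\ge j_0$, we have $x_j\ge1$ and $T_j+N(T_j)\le T_{j+1}/8$. Extend the string arbitrarily to length $T_{j_0}$. Then apply Lemma 3 for $j=j_0,j_0+1,\ldots$, with $s=T_j$, $N=N(T_j)$ and $T=T_{j+1}$. This defines $\omega$.

Suppose that $\Pr_\omega(E_r)>0$. Take a play in $E_r$ with realization $\omega$ that satisfies the conclusion of Lemma 2. Properties (a) and (b) exclude (A) and (B) for all large $j$. Hence

$$\log\frac1{m_{T_{j+1}}}>x_{j+1}-\log\bigl(8N(T_j)\bigr)\quad\text{for all large }j. \tag{2}$$

For $k>j_0$, let $d_k$ be the number of disagreements in $(T_{k-1},T_k]$, and let $w_k=w(T_k)=x_k+O(k)$. Lemma 2 gives a constant $c'$ with

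$$\log\frac1{m_{T_j}}\le c'+\sum_{k=j_0+1}^jd_kw_k\quad\text{for all }j>j_0. \tag{3}$$

The sequence $x_j$ was chosen so that

$$x_{j+1}-\log\bigl(8N(T_j)\bigr)-\sum_{k=j_0+1}^jw_k=\frac{j^3}3+O(j^2)\longrightarrow\infty. \tag{4}$$

To check this in case (ii), note that $\log(8N(T_j))=O(j)$ and $2^{j+1}-\sum_{k\le j}2^k=O(1)$. In case (i), note that $\log(8N(T_j))=x_j+O(1)$, and that $\rho^{j+1}-\rho^j-\sum_{k\le j}\rho^k=O(1)$ because $(\rho-1)^2=\rho$. In both cases the main term in (4) is $\sum_{k\le j}k^2$.

Let $e_{j_0}=0$ and $e_j=\sum_{k=j_0+1}^j(d_k-1)$. We claim that $e_j$ is bounded below. If it is not, there are infinitely many $j$ with $e_{j+1}<\min_{j_0\le k\le j}e_k$. The $e_k$ are integers and $e_{j+1}\ge e_j-1$. So for such $j$ we have $d_{j+1}=0$ and $e_j=\min_{j_0\le k\le j}e_k$. Summing by parts, with the convention $w_{j_0}=0$, gives

$$\sum_{k=j_0+1}^j(d_k-1)w_k=\sum_{k=j_0+1}^j(w_k-w_{k-1})(e_j-e_{k-1})\le0 .$$

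Inequality (3), applied at $j+1$, now yields

$$\log\frac1{m_{T_{j+1}}}\le c'+\sum_{k=j_0+1}^jw_k .$$

For large $j$ this contradicts (2) and (4), which proves the claim.

Thus $D_{T_j}\ge j-O(1)$. If $T_j\le T<T_{j+1}$, then $\log_\rho\log T<j+1$. It follows that $D_T\ge\log_\rho\log T-O(1)$ for all $T$. By (c), $\log_\rho\log T-g(T)$ is bounded above, contrary to hypothesis. Therefore $\Pr_\omega(E_r)=0$. ■

## 4.2 At the Threshold

One might hope that a more elaborate test would permit a larger allowance. It might, for example, examine the dates of the disagreements, or treat them as evidence against both parties. The next theorem rules this out for all Borel tests without Type I errors.

**Theorem 2** *Let $M\ge2$, and fix any test $(W^1,\ldots,W^M)$ with no Type I error. There is a strategy profile such that, for every $\omega\in\Omega$, with $\Pr_\omega$-probability one all the experts pass and*

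$$\sup_T\,\bigl(D_T-\log\log T\bigr)<\infty .$$

**Proof.** For $a\in A$, let $J(a)=\bigcap_iI_{a^i}$, and let $C$ be the set of profiles with $J(a)\ne\emptyset$. Our experts will only announce profiles in $C$. Let $X=(C\times\{0,1\})^{\mathbb N}$, and let $F\subset X$ be the Borel set of plays on which some expert fails.

A *capital process* is a function $V\ge0$ on the finite histories of $X$ such that

$$(1-p)V(h,a,0)+pV(h,a,1)\le V(h)\quad\text{for all }h,\ a\in C,\ p\in J(a). \tag{5}$$

Every $J(a)$ with $a\in C$ meets $[1/n,1-1/n]$, so a capital process grows by a factor of at most $n$ per period. Hence a countable sum of capital processes with summable initial values is a capital process. Pointwise infima, bounded pointwise limits and stopped versions of capital processes are also capital processes.

The first step replaces the test by a capital process. The following lemma adapts a theorem of Vovk (2009) to profiles of intervals. The proof follows his, including its use of the zero-one law of Shafer, Vovk and Takemura (2012).

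**Lemma 4** *There is a capital process $V$ such that $V(h_t)\to\infty$ on every play in $F$.*

**Proof of Lemma 4.** Say that $V$ *covers* $E\subset X$ if $\liminf_tV(h_t)\ge1$ on every play in $E$. Let $\gamma(E)\in[0,1]$ be the infimum of $V(\emptyset)$ over all capital processes that cover $E$. The function $\gamma$ is monotone and countably subadditive.

If some $V$ is unbounded on every play in $E$, then $\gamma(E)=0$, since $\varepsilon V$ stopped upon reaching $1$ covers $E$. If $\gamma(F)=0$, then a sum of covers of $F$ with initial values at most $2^{-k}$ tends to infinity on $F$. So it suffices to prove that $\gamma(F)=0$.

We use Choquet's theorem (Kechris (1995), Theorem 30.13). Let $\gamma$ be a finite, nonnegative, monotone function on the subsets of a compact metric space. Suppose that it is continuous along increasing sequences, and that every compact $K$ with $\gamma(K)<r$ has an open neighborhood $O$ with $\gamma(O)<r$. Then $\gamma(E)=\sup\{\gamma(K):K\subset E\text{ compact}\}$ for every Borel set $E$.

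For the condition on neighborhoods, take a cover $V$ of $K$ and $\theta\in(0,1)$ with $V(\emptyset)/\theta<r$. The set of plays on which $V$ ever exceeds $\theta$ is open and contains $K$. It is covered by $V/\theta$ stopped upon exceeding $1$.

For continuity, let $E_k$ increase to $E$, and let $U_k\le1$ be the pointwise infimum of all covers of $E_k$. The $U_k$ increase to a capital process $U$ with $U(\emptyset)=\lim_k\gamma(E_k)$. For rational $\theta\in(0,1)$, let $B_{k,\theta}$ be the set of plays in $E_k$ on which $U_k(h_t)<\theta$ infinitely often.

Consider a gambler who starts with capital $1$ and waits for a history $h$ with $U_k(h)<\theta$. He then chooses a strictly positive cover $V$ of $E_k$ with $V(h)<\theta$. He keeps his capital proportional to $V$ until $V$ exceeds $\sqrt\theta$, and then begins to wait again. His capital is a capital process. On $B_{k,\theta}$ he completes infinitely many rounds, and each multiplies his capital by at least $\theta^{-1/2}$. So $\gamma(B_{k,\theta})=0$. Since $U$ covers $E\setminus\bigcup_{k,\theta}B_{k,\theta}$, we obtain $\gamma(E)\le\lim_k\gamma(E_k)$, as needed.

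It remains to show that $\gamma(K)=0$ for every compact $K\subset F$. A *plan* assigns to each finite string $\sigma$ of outcomes a profile $a(\sigma)\in C$ and a number $p(\sigma)\in J(a(\sigma))$. It induces a law $Q$ on $X$: after $\sigma$, the profile $a(\sigma)$ is announced and the next outcome is $1$ with probability $p(\sigma)$.

Let $K^T$ be the set of plays in $X$ that share their first $T$ periods with a member of $K$. Maximize $Q(K^T)$ over plans by backward induction. The value function, held constant after period $T$, is a capital process that covers $K$. Hence some plan has $Q(K^T)\ge\gamma(K)$. Plans form a compact space in the product topology, $Q(K^T)$ is continuous in the plan, and $K^T$ decreases to $K$. So a single plan satisfies this inequality for all $T$, and for that plan $Q(K)\ge\gamma(K)$.

Finally, $Q(F)=0$ for every plan. To see this, fix $i$. For $\sigma$ of length $t-1$, replace $p(\sigma)$ by

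$$p'(\sigma)=(1-2^{-t})\,p(\sigma)+2^{-t}\,\frac{2a^i(\sigma)-1}{2n}.$$

This number is interior to $I_{a^i(\sigma)}$. Under the resulting law $Q'$, expert $i$ is therefore a true expert, and so $Q'(W^i)=1$. Moreover $p'\ge(1-2^{-t})p$ and $1-p'\ge(1-2^{-t})(1-p)$. Hence $Q'\ge\kappa Q$, where $\kappa=\prod_{t\ge1}(1-2^{-t})>0$. It follows that $Q(W^i)=1$. Thus $\gamma(K)\le Q(K)=0$. ■

Fix such a $V$. The experts will prevent its expectation from growing. As in Foster (1999), they do so by randomizing between two adjacent forecasts, located by a change of sign. To keep disagreement rare, they do not offset the gambler's bets at each history separately. They offset them in total, over all the histories that could have occurred with the same past outcomes. As in the Shapley–Folkman lemma, substantial randomization is then needed at only one history.

**Lemma 5** *Let $H$ be a finite nonempty set of histories of $X$, with weights $m(h)>0$ and numbers $\eta_h\in(0,1/2]$. There are $l\in\{1,\ldots,n-1\}$ and $y_h\in[0,1]$, for $h\in H$, with the following properties. Let $\pi_h$ be the law of the profile when each expert independently announces $l+1$ with probability $y_h$ and $l$ otherwise. Then*

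$$\sum_{h\in H}m(h)\sum_a\pi_h(a)V(h,a,z)\le\sum_{h\in H}m(h)V(h)\quad\text{for }z=0,1, \tag{6}$$

*and at least one of the following holds:*

*(I) $\min\{y_h,1-y_h\}\le\eta_h$ for every $h$;*

*(II) $\min\{y_h,1-y_h\}\ge\eta_h$ for every $h$, with equality for all but at most one $h$.*

**Proof of Lemma 5.** For each $l$, move the vector $(y_h)$ continuously from $(0,\ldots,0)$ to $(1,\ldots,1)$ in three stages.

1. Put $y_h=\lambda\eta_h$ for all $h$, and raise $\lambda$ from $0$ to $1$.
2. Taking the histories one at a time, raise $y_h$ from $\eta_h$ to $1-\eta_h$.
3. Put $y_h=1-\lambda\eta_h$ for all $h$, and lower $\lambda$ from $1$ to $0$.

Property (I) holds in the first and third stages, and (II) holds in the second. The path for $l$ ends, and the path for $l+1$ begins, with everyone announcing $l+1$. These paths therefore join into one continuous path of families $(\pi_h)$.

At each point of this path define the affine function

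$$\Phi(p)=\sum_hm(h)\sum_a\pi_h(a)\bigl[(1-p)V(h,a,0)+pV(h,a,1)-V(h)\bigr].$$

We need a point at which $\Phi(0)\le0$ and $\Phi(1)\le0$. On the part of the path indexed by $l$, every profile that is used has $l/n\in J(a)$. So $\Phi(l/n)\le0$ there, by (5). Likewise $\Phi(0)\le0$ at the initial point, and $\Phi(1)\le0$ at the final point.

If the slope of $\Phi$ is nonpositive at the initial point, take that point. If it is nonnegative at the final point, take that point. Otherwise the slope, which is continuous along the path, vanishes somewhere. There $\Phi$ is constant and equal to $\Phi(l/n)\le0$. ■

We now define the strategies. For $m\in(0,1]$, let

$$\eta(m)=\min\Bigl\{\frac12,\ m\Bigl(\log\frac1m+8\Bigr)^4\Bigr\}.$$

This function is nondecreasing, because $2^{-L}(L+8)^4$ is decreasing in $L\ge0$.

Suppose that the strategies have been defined for the periods before $t$. For each string $\sigma$ of $t-1$ outcomes, let $H(\sigma)$ be the set of histories with these outcomes and positive mass. Apply Lemma 5 to $H(\sigma)$, with the masses as weights and with $\eta_h=\eta(m(h))$. At $h\in H(\sigma)$, each expert announces $l+1$ with probability $y_h$ and $l$ otherwise. At histories of mass zero the strategies are arbitrary.

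Fix $\omega$. By (6), the $\Pr_\omega$-expectation of $V(h_t)$ is at most $V(\emptyset)$ for every $t$. By Fatou's lemma, $\liminf_tV(h_t)<\infty$ almost surely. Hence $\Pr_\omega(F)=0$, and all the experts pass.

It remains to count the disagreements. Call a period *busy* if (II) holds in it. If the inequality in (II) is strict for some history, call that history the *pivot* of the period. The busy periods and their pivots are determined by $\omega$. At every history of positive mass that is not a pivot,

$$\min\{y_h,1-y_h\}\le\eta(m(h)). \tag{7}$$

We first show that the play almost surely passes through only finitely many pivots. In a busy period, every profile has probability at most $1-\eta(m(h))$ at $h$. Masses do not increase along a play, and $\eta$ is nondecreasing. So a history that contains $k$ busy periods and has mass at least $\delta$ must have mass at most $(1-\eta(\delta))^k$.

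Take $\delta_k=1/(k\log^2k)$. For large $k$ we have $k\,\eta(\delta_k)\ge\log^2k$, and therefore

$$(1-\eta(\delta_k))^k\le e^{-\log^2k}<\delta_k .$$

Thus, for large $k$, every history that contains $k$ busy periods has mass less than $\delta_k$. In particular, the pivot of the $(k+1)$st busy period is reached with probability less than $\delta_k$. Since $\sum_{k\ge2}\delta_k<\infty$, Borel–Cantelli gives the claim.

Away from the pivots, (7) has two consequences. A disagreement in period $t$ has conditional probability at most $M\eta(m_{t-1})$. And if one occurs, then $m_t\le m_{t-1}\eta(m_{t-1})$. By the first consequence, the probability of a disagreement in period $t$ at a non-pivot history with $\eta(m_{t-1})\le t^{-2}$ is at most $Mt^{-2}$. Almost surely there are only finitely many such disagreements.

If the total number of disagreements is finite, we are done. Otherwise let them occur in periods $s_1<s_2<\cdots$, and put $L_k=\log(1/m_{s_k-1})$. We have shown that almost surely, for all large $k$,

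$$L_{k+1}\ge L_k+\max\{1,\ L_k-4\log(L_k+8)\} \tag{8}$$

and

$$2\log s_k>L_k-4\log(L_k+8). \tag{9}$$

By (8), $L_k\to\infty$, and then $L_{k+1}\ge\frac32L_k$ for large $k$. The numbers $\varepsilon_k=2\log(L_k+8)/L_k$, for large $k$, are therefore summable. Inequality (8) also gives $L_{k+1}\ge2L_k(1-\varepsilon_k)$. Hence $L_k\ge c\,2^k$ for some $c>0$ and all large $k$. By (9), $\log s_k\ge c\,2^k/4$ for all large $k$, so $k\le\log\log s_k+O(1)$. This is the required bound on $D_T$. ■

Proposition 1, Theorem 1(ii) and Theorem 2 together leave no intermediate case.

**Corollary 1** *Let $M\ge2$ and $g:\mathbb N\to[0,\infty)$.*

*(i) If $\log\log T-g(T)$ is unbounded above, then under every strategy profile the experts all pass the $g$-tolerant version of the augmented test with positive probability on at most a category one set of realizations.*

*(ii) If $\log\log T-g(T)$ is bounded above, then for every test with no Type I error, including the augmented test, there is a strategy profile under which the experts all pass its $g$-tolerant version almost surely on every realization.*

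In particular, Theorem 2 shows that the ordinary cross-calibration test can be jointly manipulated without a correlation device. It also shows that, in this setting, every Borel test that prevents joint manipulation must have some Type I error.

## 4.3 The Strict Test

When $M=2$, experts who both pass the strict test are calibrated and agree within $0$. Theorem 1(i) therefore contains the theorem of Feinberg and Stewart in that case. When $M>2$, their theorem concerns any two of the experts, whereas $D_T$ counts the disagreements of the whole panel. Our last result covers this case as well. Here we allow *correlated* strategies, which assign to each history an arbitrary distribution over $A$.

**Proposition 2** *For any $M\ge1$ and any strategies, correlated or not, the set of realizations on which at least one expert passes the strict cross-calibration test with positive probability is a category one set in $\Omega$.*

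**Proof.** For integers $k\ge2n$ and $r\ge1$, let $E_{k,r}$ be the closed set of plays on which

$$f_T^a\notin\Bigl(\frac1n-\frac2k,\ \frac1n-\frac1k\Bigr)\quad\text{whenever }\nu_T^a\ge r .$$

Suppose that expert $i$ passes the strict test, and let $a$ be announced infinitely often. Then $\limsup_Tf_T^a<1/n$ if $a^i=1$, and $\liminf_Tf_T^a\ge1/n$ if $a^i>1$. There are finitely many profiles, so the play lies in some $E_{k,r}$.

Fix $k$, $r$ and a finite string of outcomes. Continue the string with independent outcomes of mean $p=\frac1n-\frac3{2k}$, drawn independently of the experts' randomization. By the martingale strong law, almost surely $f_T^a\to p$ for every profile that is announced infinitely often. At least one profile is, so $E_{k,r}$ has probability zero. By Fubini's theorem, some extension $\omega$ of the string has $\Pr_\omega(E_{k,r})=0$. The proof of Lemma 1 does not use independence, so that lemma applies to each $E_{k,r}$. Taking the union over $k$ and $r$ completes the proof. ■
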